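# Unsplittable Flow on a Path: What the Game Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grandoni, Mömke, and Wiese [SODA 2022] approximate unsplittable flow on a path (UFP) by means of a one-player game. Each selected small task has its demand randomly rounded up or down to zero, and each box of reserved capacity holds $k$ rounded-up tasks per edge. The best of three solutions derived from an optimal strategy has ratio $1+\frac{1}{\mathrm e+1}+\varepsilon$, and they ask whether a finer analysis does better.

We answer this for their basic game, which has unit-demand small tasks and boxes of one height. Throughout, the optimum has the same capacities as the player. First, the constant $1+\frac1{\mathrm e+1}$ is tight for the three solutions, for every $k$ and every optimal strategy, as the number of boxes per edge grows. Second, for all large $k$ the value of the game can exceed the optimum by a factor $1+\Omega(1/\sqrt k)$, a loss that no rounding can avoid. Third, this bound is tight up to logarithms. For every strategy, refilling the player's boxes optimally recovers her expected profit up to $O(\log^2k/\sqrt k)$ times the optimum. The hidden constant is independent of the number of tasks, the profits, and the range of the capacities.

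## 1 Introduction

An instance of *unsplittable flow on a path* (UFP) consists of a path with edge set $E$, integer capacities $u(e)$, and a set $T$ of tasks. Task $i$ has a subpath $P(i)$, an integer demand $d(i)$, and a profit $w(i)\ge0$. We write $T_e$ for the tasks whose subpath contains $e$. A set of tasks is feasible if, for each edge $e$, its members in $T_e$ have total demand at most $u(e)$. We seek a feasible set of maximum profit.

UFP has quasi-polynomial approximation schemes [BCES06, BGK⁺15]. In polynomial time, the main difficulty has been to handle large and small demands together. Treating them separately gives ratio $2+\varepsilon$ [AGLW14], and reserving capacity for small tasks in *boxes* gives $5/3+\varepsilon$ [GMWZ18].

Grandoni, Mömke, and Wiese [GMW22a] reached $1+\frac1{\mathrm e+1}+\varepsilon$ with the *UFP-game*. Its player sees the tasks from left to right. Once she has selected a small task, a coin either makes it large or makes it vanish, preserving its expected demand. She then has few tasks to remember, so dynamic programming finds her best strategy. Her selection may be infeasible, however, and the constant arises when it is converted into a solution. The authors ask whether this loss comes from their analysis, and whether their approach could give a PTAS.

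The same authors later obtained a PTAS for UFP [GMW22b], which settles the approximability of the problem. We study the quantitative questions about the original game. How much do its three roundings lose? How far can its value be from the optimum, as a function of the size of the sketch? We know of no earlier lower bound for either question.

### 1.1 Our Contribution

We consider the game of [GMW22a, Section 3], which is the version for resource augmentation. Small tasks have demand 1, all boxes have height $b$, and a box holds $k$ rounded-up tasks per edge. We assume that $q=b/k$ is an integer and $q\ge2$. We denote by $u$ the capacities available to the player and by $\mathrm{opt}$ the optimum for these same capacities. The expected profit of a strategy is $\mathrm{play}$, and its maximum is $\mathrm{play}^*$.

**A Tight Example.** Let $V_1,V_2,V_3$ be the profits of the three solutions analyzed in [GMW22a], which we recall in Section 1.2. No analysis of them gives a better constant.

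**Theorem 1.** *For all $k\ge1$, $q\ge2$, and integers $U$ with $K=\lfloor U/b\rfloor\ge20$, there is an instance with uniform capacity $U$ on which every optimal strategy satisfies*
$$\mathbb E[\max\{V_1,V_2,V_3\}]\le\Big(\frac{\mathrm e+1}{\mathrm e+2}+O(1/K)\Big)\mathrm{opt}.$$

**The Gap of the Game.** Some loss remains under any rounding.

**Theorem 2.** *There are constants $c_0>0$ and $k_0$ such that for all $k\ge k_0$, $q\ge2$, and integers $U\ge2b$, some instance with uniform capacity $U$ has*
$$\mathrm{play}^*\ge(1+c_0/\sqrt k)\,\mathrm{opt}.$$
*On this instance, any rounding that runs an optimal strategy once and outputs only large tasks selected in that run, together with any small tasks, has expected profit at most $(1-c_0/\sqrt k)\,\mathrm{opt}$.*

Our main technical result is that this loss is essentially the only one. The *completion* of a run consists of the player's large tasks and the most profitable set of small tasks that fits into the total capacity of her boxes. It is obtained by solving to optimality the linear program in the proof of [GMW22a, Lemma 11].

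**Theorem 3.** *For all $k\ge2$ and $q\ge2$, every instance with unit-demand small tasks, and every strategy, the completion has expected profit at least*
$$\mathrm{play}-O\Big(\frac{\log^2k}{\sqrt k}\Big)V_1,$$
*where $V_1\le\mathrm{opt}$ is the optimum over small tasks alone and the hidden constant is absolute. In particular, $\mathrm{play}^*\le(1+O(\log^2k/\sqrt k))\,\mathrm{opt}$.*

The worst-case value of $\mathrm{play}^*/\mathrm{opt}$ is therefore $1+\tilde\Theta(k^{-1/2})$. A gap of $1+\varepsilon$ requires $k=\Omega(\varepsilon^{-2})$, and $k=O(\varepsilon^{-2}\log^4(1/\varepsilon))$ suffices. Together with [GMW22a, Lemmas 2, 6, and 7], Theorem 3 also shows that the unmodified game, followed by the completion, is a randomized PTAS under resource augmentation. We leave the factor $\log^2k$ open, and we do not analyze the game with several box heights in [GMW22a, Appendix C].

Theorem 3 does not follow from the usual concentration bounds, because the player adapts to the coins. With the bisection attack of Ben-Eliezer and Yogev [BY20], she can make all her rounded-up tasks end before all her rounded-down tasks. Her sketch then says almost nothing about the true load.

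Such an attack needs many candidate tasks, and we use those candidates as shorter substitutes for the tasks she selects. Exchanging tasks of similar profit according to their endpoints goes back to [BCES06]. Our new step is to spread each task over substitutes at *all* precisions of profit, in the spirit of chaining. This yields the exponent $1/2$.

To combine tasks of very different profits, we measure paths by dual edge prices. We claim no novelty for this device. LP duality is used for UFP in [BGK⁺15]. We also believe that [GMW22b], whose full text we could not consult, combines edge weights with a variant of the game.

### 1.2 Preliminaries

**The game.** Tasks are *small*, with demand 1, or *large*. They are presented in a fixed order of nondecreasing start vertex, and the player irrevocably selects or declines each one. Ties between start vertices can be removed by subdividing edges.

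When she selects a small task, she may create a box, which is a subpath starting at the task's first edge. She must put the task into a box that contains its path. The task then receives a rounded demand $D_i$, equal to $q$ with probability $1/q$ and to $0$ otherwise. Two rules must hold whatever the coins show:

1. The selected large tasks and the boxes, each box counting as demand $b=kq$, respect the capacities $u$.
2. In each box, the rounded demand on each edge is at most $b$.

In particular, a small task needs a free slot even if it is then rounded down. In the notation of [GMW22a], $k=1/\varepsilon'$ and $u$ is $1+\delta$ times the original capacity. We allow real profits. All large tasks in our examples have demand at least $U/2$.

We draw all $D_i$ independently in advance, and call $i$ *up* if $D_i=q$, whether or not it is selected. The *history* at a task consists of the coins of all earlier tasks. Strategies are deterministic, so the indicator $X_i$ of selecting $i$ is determined by the history at $i$. Hence, also conditionally on that history or an earlier one,
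$$\mathbb E[X_iD_i]=\mathbb E[X_i].\tag{1}$$

Let $S$ be the set of selected small tasks. For a set $A$ of small tasks, its *rounded load* is $L_A(e)=\sum_{i\in A\cap T_e}X_iD_i$. Let $c(e)$ be $b$ times the number of boxes on $e$ at the end of the run. Then $L_A(e)\le c(e)\le u(e)$, and $c(e)\ge b$ whenever a task of $S$ uses $e$.

The *load* on $e$ of a vector $x$ indexed by small tasks is $\sum_{i\in T_e}x_i$. Let $\mathrm{val}(c)$ be the maximum of $w\cdot x$ over vectors with entries in $[0,1]$ and load at most $c$. The constraint matrix is totally unimodular, so the small tasks of the completion have profit $\mathrm{val}(c)$.

**The three solutions.** These are the solutions of [GMW22a, Lemmas 10, 11, and 26].

- The first uses small tasks only. We credit it with the best possible profit, $V_1=\mathrm{val}(u)$.
- The second takes the player's large tasks and a fraction $X'_i=\min\{1,\sum_Bx_{B,i}\}$ of each small task. The sum is over the boxes created in the run. Here $x_{B,i}$ is the probability, given the history when $B$ is created, that $i$ is put into $B$. The profit of this fractional solution is $V_2$.
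- The third takes the player's large tasks and scans $S$ in order. It discards a task if keeping it would raise the true load in its box above $(1+\varepsilon)b$, where $0<\varepsilon\le1$. Its profit is $V_3$.

**Two estimates.** The following standard facts are proved in Appendix A.

**Lemma 4.** *Let $Y_i\in\{0,1\}$ be determined by the history at $i$, and let $0<\varphi\le1$ and $a>0$. The running sum of $Y_i(1-\varphi-D_i)$ ever reaches $aq/\varphi$ with probability at most $\mathrm e^{-a}$. The same holds, conditionally on any history, for the sum started there.*

A set $H$ of small tasks is *$h$-bounded* if, given any history, the expected number of tasks of $H$ selected from then on is at most $h$. By (1), the small tasks in $T_e$ form a $u(e)$-bounded set.

**Lemma 5.** *Let $H$ be $h$-bounded and $n_H=|S\cap H|$. Then $\mathbb E[n_H^2]\le2h^2$, and $\mathbb E[(n_H-M)^+]\le(h/M)\,\mathbb E[n_H]$ for every integer $M\ge1$.*

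## 2 A Tight Example

In this section we prove Theorem 1. Put $\gamma=10/K$. The instance has three parts, placed from left to right on disjoint subpaths:

1. one large task of demand $\lceil U/2\rceil$ and profit $1/\mathrm e$;
2. $K^2$ copies of a *box gadget*, with all profits divided by $K^2$;
3. one *overflow gadget*.

The $j$-th solution will lose about $1/\mathrm e$ on the $j$-th part.

We control the player through tiny, rapidly decreasing profits. In each gadget we define a *score*, in which such a profit of a small task $i$ is multiplied by $D_i$. By (1), this does not change its expectation. A strategy is *perfect* in a gadget if, for every outcome of the coins, it attains the highest score of any legal play for that outcome.

### 2.1 The Box Gadget

Choose $m$ so that $p=\Pr[\mathrm{Bin}(m,1/q)<k]$ lies in $[\gamma/2,\gamma]$. This is possible because the probability decreases from 1 to 0 as $m$ grows, and at most halves in each step. Put $\ell=\lceil1/p\rceil$ and $\lambda=\gamma/(\ell+2)$. Note that $(\ell+1)b<U/2$.

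The gadget has edges $e_0,\dots,e_\ell,e^*$. Its tasks appear in the following order.

- For $r=0,\dots,\ell$, there is a *blocker* on $e_r$ with demand $U-rb$ and profit $\lambda$. For $r\ge1$ it is followed by *batch $r$*, consisting of $m$ small tasks that run from $e_r$ to $e^*$.
- There is one small task $i^*$ on $e^*$, with profit 1.
- For $r=1,\dots,\ell$, there is a large task on $e^*$ with demand $U-rb$, called *prize $r$*. At most one prize can be selected.

Form a list consisting of the tasks of batch 1, a symbol *token 1*, the tasks of batch 2, *token 2*, and so on. Its $t$-th entry has value $\lambda3^{-t}$. The profit of a batch task is its value divided by $q$. Prize $r$ *wins* tokens $r,\dots,\ell$, and its profit is their total value. Apart from $i^*$, any solution collects at most $\gamma$ in the gadget.

The score counts a selected batch task as $D_iw(i)$, and any other selected task at its profit. Let $G$ be the index of the first batch with fewer than $k$ up tasks, or $\ell+1$ if there is none.

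**Lemma 6.** *The box gadget has a perfect strategy. Every perfect strategy has $X'_{i^*}\le\min\{1,pG\}$, and $\mathbb E[\min\{1,pG\}]\le1-1/\mathrm e+O(\gamma)$.*

*Proof.* The values in the list sum to less than $\lambda$, and each exceeds the sum of all later ones. A play of highest score therefore selects $i^*$ and all blockers. Subject to this, it collects list entries in lexicographically best fashion.

There are two restrictions. Because of the blockers, at most $r$ boxes use $e_r$, so at most $rk$ up tasks are selected from batches $1,\dots,r$. Winning token $r$ requires that at most $r$ boxes use $e^*$. Since $i^*$ needs a free slot, this allows at most $rk-1$ up batch tasks in total.

The best collection allowed by these restrictions has the first $k$ up tasks of each batch $r<G$. If $G\le\ell$, it also has all up tasks of batch $G$, prize $G$, and the earliest further up tasks until the total is $Gk-1$.

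The player can attain this without foresight. Whenever all her boxes are full at the start of a batch, she creates a box reaching $e^*$ and fills it greedily. After batch $G$, she adds batch tasks only while two slots are free. She puts $i^*$ into her last box, or into a new one if $G=\ell+1$.

Now consider any perfect strategy, and let $r\le\min\{G,\ell\}$. She selects the first task of batch $r$, since it might be up. Every earlier box containing $e_r$ also contains $e_{r-1}$, and the $r-1$ boxes on $e_{r-1}$ are full. So she creates a box $B_r$ before seeing any coin of batch $r$.

If $G>r$, then $B_r$ becomes full. If $G=r$, then $B_1,\dots,B_r$ are the only boxes on $e^*$, and $i^*$ goes into $B_r$. Hence $x_{B_r,i^*}=p$. This proves the bound on $X'_{i^*}$ for $G\le\ell$. For $G=\ell+1$ it holds because $p\ell\ge1$. Finally,
$$\mathbb E[\min\{1,pG\}]\le p\,\mathbb E[\min\{\ell,G\}]=1-(1-p)^\ell=1-1/\mathrm e+O(\gamma).\qquad∎$$

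### 2.2 The Overflow Gadget

This gadget has parameters $n_1,n_2,n_3$ and edges $f_1,\dots,f_{n_2},f^*$. All its tasks are small. In *round* $r=1,\dots,n_2$, the player sees $n_1$ *short* tasks on $f_r$, followed by one *long* task from $f_r$ to $f^*$. After the rounds come $n_3$ *final* tasks on $f^*$.

Long and final tasks have *base profit* $1/(\mathrm eKb)$. In addition, the $t$-th task presented during the rounds has a *bonus* $\gamma3^{-t}$. The score is the sum of the selected bonuses, each multiplied by its $D_i$.

At most $K$ boxes use an edge. By (1), the expected number of selected long and final tasks is at most $Kb$. Thus the expected base profit of any strategy is at most $1/\mathrm e$.

The *greedy strategy* selects a task whenever fewer than $Kk$ selected up tasks use its first edge. It creates boxes reaching $f^*$ as needed. Its expected base profit tends to $1/\mathrm e$ as $n_3\to\infty$.

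**Lemma 7.** *The greedy strategy is perfect. One can choose $n_1,n_2$ so that, for every $n_3$ and every perfect strategy, the expected base profit of the third solution is at most $\gamma$.*

*Proof.* Each bonus exceeds the sum of all later ones. For each outcome, the highest score is therefore attained by exactly one set of up tasks from the rounds, namely the greedy one. The player decides before seeing a task's coin, so a perfect strategy makes the greedy selections throughout the rounds.

At the start of round $r$, let $z$ be $Kk$ minus the number of selected long up tasks. Let $Y$ be the number of short up tasks in the round. The long task is selected exactly when $Y<z$.

Fix $1\le z\le Kk$ and condition on $Y<z$. The ratio $\Pr[Y=j+1]/\Pr[Y=j]$ tends to infinity with $n_1$, and given $Y$ the up positions are uniformly distributed. Hence, for large $n_1$, the following has conditional probability at least $1-\gamma$ for each such $z$: we have $Y=z-1$, and none of the last $2b$ short tasks is up.

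In this event, $Kk-1$ slots on $f_r$ are occupied before those $2b$ tasks arrive. They and the long task must all go into the one remaining box, so the third solution discards the long task. It therefore keeps at most $\gamma Kb$ long tasks in expectation.

While $z>0$, each round decreases $z$ with probability at least $(1-1/q)^{n_1}/q$. Choose $n_2$ so that $z=0$ after the rounds with probability at least $1-\gamma$. By (1), at most $\gamma Kb$ final tasks are then selected in expectation. The expected base profit is at most $2\gamma/\mathrm e\le\gamma$. ∎

### 2.3 Proof of Theorem 1

Fix $n_1,n_2$ as in Lemma 7. One strategy takes the first large task, is perfect in all box gadgets, and is greedy in the overflow gadget.

Consider any strategy that declines the first task or is imperfect in some gadget. Outside the base profit, it loses at least a fixed positive amount in expectation. This amount is independent of $n_3$, because it concerns only the finitely many outcomes and scores before the final tasks. Its gain in base profit tends to zero as $n_3\to\infty$. Thus, for large $n_3\ge Kb$, every optimal strategy is perfect in all gadgets.

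The first task, all copies of $i^*$, and $Kb$ final tasks form a feasible set. Hence $\mathrm{opt}\ge1+2/\mathrm e$. We now bound the three solutions.

- Since $U<(K+1)b$, we have $V_1\le1+1/\mathrm e+O(\gamma)$.
- By (1), each box $B$ has $\sum_{i\in T_{f^*}}x_{B,i}\le b$. So the base profit of the second solution is at most $1/\mathrm e$. Therefore $V_2\le2/\mathrm e+W+O(\gamma)$, where $W$ is the average of $K^2$ independent copies of $\min\{1,pG\}$. By Lemma 6, $W$ has mean at most $1-1/\mathrm e+O(\gamma)$. Its standard deviation is at most $1/K$.
- By Lemma 7, $V_3\le1+1/\mathrm e+O(\gamma)+W'$, where $W'\ge0$ and $\mathbb E[W']\le\gamma$.

The expected maximum is thus at most $1+1/\mathrm e+O(1/K)$. Dividing by $1+2/\mathrm e$ proves the theorem. ∎

*Remark 1.* With the parameters of [GMW22a] we have $1/K=O(\delta^4)$. Reducing the capacity to $U/(1+\delta)$ lowers our bound on $\mathrm{opt}$ by only $O(\delta)$. So the example is also tight, as $\delta\to0$, against the optimum without resource augmentation.

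## 3 A Lower Bound on the Gap

In this section we prove Theorem 2. The player will use the fluctuation of her early coins to decide on a large task.

Let $m=\lfloor b/2\rfloor$ and $\sigma=q\sqrt k=b/\sqrt k$. There are two edges $e_1,e_2$, and the tasks appear in this order:

- $m$ small tasks of profit 1 that use both edges;
- a large task on $e_2$ with demand $U-b$ and profit $m+\sigma$;
- $b$ small tasks of profit 1 on $e_2$.

For large $k$ we have $\mathrm{opt}=b+m+\sigma\le2b$. A solution without the large task has profit at most $\mathrm{opt}-\sigma$. We will use that $\mathbb E[(Z-t)^+]\le\mathrm{Var}(Z)/(4t)$ for centered $Z$ and $t>0$.

First consider the strategy that takes the large task and greedily fills one box covering both edges. The total number $Y'$ of up tasks has mean at least $1.4k$ and variance at most $1.5k$. Hence $\mathbb E[(k-Y')^+]\le1$. By (1), the strategy earns
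$$m+\sigma+q\,\mathbb E[\min\{k,Y'\}]\ge\mathrm{opt}-q.$$

Let $Y$ count the up tasks among the first $m$, and let $\mathcal F$ be the event $2\sqrt k\le Y-m/q\le3\sqrt k$. The variance of $Y$ lies in $[k/5,k/2]$. By the Berry–Esseen theorem, $\Pr[\mathcal F]\ge c_1$ for an absolute constant $c_1>0$ and all large $k$, uniformly in $q$.

On $\mathcal F$ we have $Y<k$. The expected remaining profit of the strategy is then at most
$$m+\sigma+q(k-Y)\le b-\sigma.$$

We change the strategy on $\mathcal F$: she declines the large task and uses a second box. This gives her $2k-Y\ge5k/4$ free slots for the last $b$ tasks. Their number of up tasks has mean $k$ and variance at most $k$, so she earns at least $b-q$ from them in expectation. For large $k$, it follows that
$$\mathrm{play}^*\ge\mathrm{opt}-q+c_1(\sigma-q)\ge\mathrm{opt}+c_1\sigma/2.$$
Since $\sigma\ge\mathrm{opt}/(2\sqrt k)$, this proves the first claim.

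For the second claim, fix an optimal strategy and put $Z=\sum_iX_i(1-D_i)$, summed over the small tasks. The summands are martingale differences, so $\mathbb E[Z]=0$ and $\mathbb E[Z^2]\le(m+b)q\le2\sigma^2$.

Let $\mathcal D$ be the event that she declines the large task. On $\mathcal D$ her profit is at most $\mathrm{opt}$. Otherwise $\sum_iX_iD_i\le b$, and her profit is at most $\mathrm{opt}+Z$. Thus
$$c_1\sigma/2\le\mathbb E[Z(1-\mathbf 1_{\mathcal D})]=-\mathbb E[Z\mathbf 1_{\mathcal D}]\le\sigma\sqrt{2\Pr[\mathcal D]}.$$
Hence $\Pr[\mathcal D]\ge c_1^2/8$, and on $\mathcal D$ the rounding loses at least $\sigma$. ∎

## 4 Completing the Player's Solution

In this section we prove Theorem 3. We construct, for the analysis only, a profitable fractional solution whose load barely exceeds $c$. We first treat tasks of similar profit, then tasks whose profit is bounded by a length, and finally all small tasks.

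It is convenient to lay out the edges as consecutive half-open intervals of positive length on the real line. Task $i$ then becomes an interval $I_i=[s_i,t_i)$, and we speak of loads at points. The lengths are arbitrary until Section 4.2.

Fix integers $J\ge1$ and $N\ge\max\{8,2^J\}$, and put $\eta=2^{-J}$ and $a=18\ln N$.

### 4.1 Tasks of Similar Profit

The next lemma replaces each selected task by a mixture of tasks inside it.

**Lemma 8.** *Let $H$ be a $4N^3q$-bounded set of small tasks with profits in $[\omega,2\omega)$. There are fixed vectors $\nu_i\in\mathbb R_{\ge0}^H$ for $i\in H$, and a random set $S'\subseteq S\cap H$, with the following properties.*

1. *The vector $\nu_i$ has total mass $1-\eta$, is supported on tasks contained in $I_i$, and has $w\cdot\nu_i\ge(1-(J+1)\eta)w(i)$.*
2. *All entries of $\sum_{i\in S'}\nu_i$ are at most 1.*
3. *$\mathbb E|(S\cap H)\setminus S'|\le\eta\,\mathbb E|S\cap H|$.*
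4. *At every point $y$, the load of $\sum_{i\in S'}\nu_i$ is at most $L_H(y)+O(qJ\log N/\eta)$.*

*Proof.* Put $M=N^5q$, $R=N^6q$, and $\varphi_j=2^j\eta$.

**The substitutes.** For $0\le j<J$, cut $[\omega,2\omega)$ into $2^j$ equal intervals. This partitions $H$ by profit into *$j$-classes*. Let $F_j(i)$ consist of $i$ and the later tasks of its $j$-class, selected or not. Let $\tau_j(i)$ be the $R$-th smallest right endpoint in $F_j(i)$, or $\infty$ if $|F_j(i)|<R$. Put $\tau_{-1}(i)=-\infty$ and $\tau_J(i)=\infty$.

The value $\tau_j(i)$ is nondecreasing in $j$. Along a $j$-class, in order of presentation, each of $s_i$, $\tau_{j-1}(i)$, and $\tau_j(i)$ is nondecreasing.

If $\tau_j(i)\le t_i$, let $\nu_{i,j}$ be the uniform distribution on $R$ tasks of $F_j(i)$ that end by $\tau_j(i)$. Otherwise let it be the point mass on $i$. Define
$$\nu_i=\sum_{j=0}^{J-1}\varphi_j\nu_{i,j}.$$
Later tasks do not start before $s_i$, so all substitutes lie in $I_i$. The total mass is $1-\eta$. Replacing $i$ within its $j$-class loses at most $\varphi_j\omega2^{-j}=\eta\omega$ in term $j$. This proves property 1.

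Suppose that $y\in I_i$ and $\tau_{j-1}(i)\le y<\tau_j(i)$, where $0\le j\le J$. The terms with index below $j$ do not cover $y$. Therefore
$$\text{the load of }\nu_i\text{ at }y\text{ is at most }1-\varphi_j.\tag{2}$$
For $j=J$ this bound is zero.

**The tests.** We define a test for each $j<J$, each $j$-class $C$, each $m\in\{q,2q,\dots,M\}$, and each $r\in\{0,q,\dots,R\}$.

The test $(C,m,r)$ starts just after the $m$-th selected task $i_0$ of $C$, if there is one. It ignores the $r$ tasks of $F_j(i_0)$ with the smallest right endpoints, with ties broken in a fixed way. (If there are fewer than $r$, it ignores all of them.) It keeps the running sum of $1-\varphi_j-D_i$ over the other tasks of $C$ selected after $i_0$. It *fails* when the sum reaches $aq/\varphi_j$.

Let $S'$ consist of the first $M$ selected tasks of $H$, except those presented after the first failure. A task receives mass at most $1-\eta$ from its own vector and at most $1/R$ from any other. Since $M/R\le\eta$, property 2 follows.

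There are at most $2N^{12}$ tests. Each starts with probability at most $\Pr[n_H\ge q]\le\mathbb E[n_H]/q$. Once started, it fails with probability at most $N^{-18}$, by Lemma 4. After the first failure, at most $4N^3q$ further tasks of $H$ are selected in expectation. Together with Lemma 5, this gives
$$\mathbb E|(S\cap H)\setminus S'|\le(8N^{-3}+4N^{-2})\,\mathbb E[n_H]\le\eta\,\mathbb E[n_H].$$
This is property 3.

**The load.** Fix a point $y$, an index $j<J$, and a $j$-class $C$. Let $Z$ be the set of tasks $i\in C\cap S'$ with $s_i\le y$ and $\tau_{j-1}(i)\le y<\tau_j(i)$. By monotonicity, $Z$ is a consecutive run of the selected tasks of $C$. We claim that
$$\sum_{i\in Z:\ t_i>y}(1-\varphi_j-D_i)\le2q+1+aq/\varphi_j.\tag{3}$$

Each term is at most 1, so we may assume $|Z|>q$. One of the first $q$ tasks of $Z$, say $i_0$, is the $m$-th selected task of $C$ for some multiple $m\le M$ of $q$. The tasks up to $i_0$ contribute at most $q$.

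Since $y<\tau_j(i_0)$, fewer than $R$ tasks of $F_j(i_0)$ end by $y$. Round their number up to a multiple $r\le R$ of $q$. The remaining terms of (3) are those counted by the test $(C,m,r)$ through the last task of $Z$, and at most $q$ others. No test fails before that task, so the test's sum is at most $aq/\varphi_j+1$. This proves (3).

Now sum (3) over all $j<J$ and all $j$-classes, and apply (2). Each task is counted at most once. The load therefore exceeds $L_H(y)$ by at most
$$\sum_{j<J}2^j\Big(2q+1+\frac{aq}{2^j\eta}\Big)=O(qJ\log N/\eta).\qquad∎$$

### 4.2 Profits Bounded by Lengths

Tasks from arbitrarily many profit ranges may share an edge, so we cannot add up the errors of Lemma 8. We show that at each point only $O(\log N)$ of these errors need to be paid.

**Lemma 9.** *Let $A$ be a set of small tasks and $\mu:E\to\mathbb R_{\ge0}$. Suppose that $w(i)\le\mu(P(i))$ for all $i\in A$, and that $A\cap T_e$ is $Nq$-bounded for every edge $e$. Then there is a random vector $x\in[0,1]^A$ such that*

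1. *its load on each edge $e$ is at most $L_A(e)+O(qJ\log^2N/\eta)$, and is zero if no task of $S\cap A$ uses $e$;*
2. *$\mathbb E[w\cdot x]\ge(1-O(J\eta))\,\mathbb E[w(S\cap A)]-O(q\mu(E)/N)$.*

*Proof.* If $\mu(E)=0$, take $x=0$. Otherwise add $\mu(E)/|E|$ to every $\mu(e)$, which only doubles the total. Use the resulting positive values as edge lengths. Then
$$\mathbb E\sum_{i\in S\cap A}|I_i|\le Nq\,\mu(E).\tag{4}$$
Remove from $A$ all tasks with $w(i)<|I_i|/N^2$. By (4), this loses at most $q\mu(E)/N$ in expectation.

**Groups.** Task $i$ has *level* $\ell$ if $2^\ell\le w(i)<2^{\ell+1}$. In that case $2^\ell\le|I_i|<W_\ell$, where $W_\ell=2N^22^\ell$. A *group* consists of the level-$\ell$ tasks that start in $[zW_\ell,(z+1)W_\ell)$, for integers $\ell$ and $z$.

Each task of a group contains one of the $4N^2$ multiples of $2^\ell$ in $[zW_\ell,(z+2)W_\ell)$. Hence every group is $4N^3q$-bounded, and we apply Lemma 8 to it. Note also that each point is covered by tasks from at most two groups of each level.

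**Bad points.** Put $\rho=N^{-5}$ and $g=\lceil\log_2(2N^7)\rceil$, so that $W_\ell\le\rho2^{\ell+g}$. The *fringe* of a level-$\ell$ task is the set of points within distance $\rho2^\ell$ of one of its endpoints. Its *core* is the rest of its interval. Partition $A$ into $g$ *families* according to the level modulo $g$.

A point $y$ of the path is *bad* if one of the following holds:

- more than $q$ tasks of $S\cap A$ have $y$ in their fringe;
- in some family, the running sum of $1-\eta-D_i$ over the selected tasks with $y$ in their core reaches $aq/\eta$.

Let $\mathcal B$ be the set of bad points. The fringe of $i$ has length at most $4\rho|I_i|$. By Markov's inequality, (4), and Lemma 4,
$$\mathbb E|\mathcal B|\le(4\rho N+gN^{-18})\mu(E)=O(\mu(E)/N^4).$$

A task *survives* if it belongs to the set $S'$ of its group and $I_i\not\subseteq\mathcal B$. Let $x$ be the sum of $\nu_i$ over the survivors. The groups are disjoint, so $x\in[0,1]^A$.

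**Profit.** Let $n_y$ be the number of tasks of $S\cap A$ that cover $y$. Since $w(i)\le|I_i|$, the selected tasks contained in $\mathcal B$ have total profit at most $\int_{\mathcal B}n_y\,dy$. By Cauchy–Schwarz and Lemma 5, the expectation of this integral is at most
$$\big(\mathbb E|\mathcal B|\cdot2N^2q^2\mu(E)\big)^{1/2}=O(q\mu(E)/N).$$
Profits within a group differ by less than a factor 2. Properties 1 and 3 of Lemma 8 now give the second claim.

**Load.** Fix a point $y$ and a family. If no survivor of the family covers $y$, the family contributes no load there. Otherwise let $\ell$ be the lowest level of such a survivor. Choose a point $y'$ of its interval that is not bad. Then $|y-y'|<W_\ell$.

By Lemma 8, the two relevant groups of level $\ell$ contribute at most their rounded load plus $O(qJ\log N/\eta)$.

Consider the selected tasks of the family with level above $\ell$, and hence at least $\ell+g$. Let $Q$ be the set of those that have $y'$ in their core. All tasks of $Q$ cover $y$. Any other such task that covers $y$ has $y'$ in its fringe, so there are at most $q$ of them.

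The tasks of $Q$ start before $y'-W_\ell$. Tasks of level at most $\ell$ that cover $y'$ start after that point. Thus $Q$ is a prefix of the sequence whose running sum is examined at $y'$. Since $y'$ is not bad, the higher levels contribute at most
$$q+(1-\eta)|Q|\le q+aq/\eta+\sum_{i\in Q}D_i.$$

The family's load at $y$ therefore exceeds its rounded load by $O(qJ\log N/\eta)$. Summing over the $g=O(\log N)$ families proves the first claim. ∎

### 4.3 Proof of Theorem 3

Put $\beta=\log_2^2k/\sqrt k$. By (1), the vector $(\mathbb E[X_i])_i$ has load at most $u$, so $\mathbb E[w(S)]\le V_1$. The theorem is therefore trivial for bounded $k$, and we assume that $k$ is large. Choose $J$ so that
$$\frac{\log_2k}{\sqrt k}\le\eta<\frac{2\log_2k}{\sqrt k}.$$
Then $J\le\log_2k$ and $J\eta\le2\beta$.

**Edge prices.** For $t\ge0$, let $h_t=k^{2t}q$. Let $T^t$ be the set of small tasks all of whose edges have capacity at least $h_t$. Consider the packing LP for $T^t$ with uniform capacity $h_t$. Its solutions respect $u$, so its value is at most $V_1$.

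Let $\mu_t$ be the edge variables of an optimal dual solution. Then
$$\mu_t(E)\le V_1/h_t.\tag{5}$$
By complementary slackness, a task of $T^t$ with $w(i)>\mu_t(P(i))$ has value 1 in an optimal primal solution. Hence at most $h_t$ such tasks use any edge.

Call $i$ *$t$-cheap* if $i\in T^t$ and $w(i)\le\mu_t(P(i))$. Put each small task into the set $A_t$, where $t$ is the least index for which the task is not $t$-cheap.

**Applying Lemma 9.** Tasks outside $T^0$ cannot be selected. So at most $q=b/k$ selected tasks of $A_0$ use any edge. We keep all of them, and let $x^0$ be their indicator vector.

For $t\ge1$, all tasks of $A_t$ satisfy $w(i)\le\mu_{t-1}(P(i))$. Moreover, $A_t\cap T_e$ is $3h_t$-bounded. Indeed, at most $h_t$ of its tasks belong to $T^t$. Each of the others uses the nearest edge of capacity below $h_t$ on the left or on the right of $e$, possibly $e$ itself. The small tasks on each of these two edges form an $h_t$-bounded set.

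Apply Lemma 9 to $A_t$ with $\mu=\mu_{t-1}$ and $N=3k^{2t}$, and call the resulting vector $x^t$. Its load exceeds $L_{A_t}$ by at most
$$O(qJt^2\log^2k/\eta)=O(t^2\beta b).$$
By (5), the additive losses in profit sum to $O(V_1/k^2)$.

**Removing thin edges.** Call an edge *$t$-thin* if $c(e)<t^4b$. For each $t\ge2$, set to zero the entries of $x^t$ whose tasks use a $t$-thin edge. The vector $x^1$ already has no load on 1-thin edges.

Before this step, $x^t$ has load $O(t^4b)$ on each $t$-thin edge. A removed task through an edge $e$ uses the nearest $t$-thin edge on one side of $e$. So the removed part has load $O(t^4b)$ everywhere. By (5), its profit is at most
$$O(t^4b)\,\mu_{t-1}(E)=O(t^4k^{3-2t})\,V_1.$$
These losses sum to $O(V_1/k)$.

Let $x=\sum_{t\ge0}x^t$. For $t\ge1$, every edge on which $x^t$ still has positive load satisfies $c(e)\ge t^4b$. The excess of $x^t$ on that edge is thus $O(\beta/t^2)c(e)$. The load of $x^0$ is at most $c(e)/k$, and $\sum_tL_{A_t}(e)\le c(e)$. Hence $x$ has load at most $(1+O(\beta))c$.

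Scaling $x$ down by this factor gives
$$\mathbb E[\mathrm{val}(c)]\ge(1-O(\beta))\,\mathbb E[w(S)]-O(V_1/k)\ge\mathbb E[w(S)]-O(\beta)V_1.$$
Adding the player's large tasks proves the first statement of the theorem. The second follows because the completion is feasible. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 4

Let $\theta=\varphi/q$. Since $1-\mathrm e^{-\varphi}\ge\varphi(1-\varphi)$, we have
$$\mathbb E[\mathrm e^{-\theta D_i}]=1-\frac{1-\mathrm e^{-\varphi}}q\le\mathrm e^{-\theta(1-\varphi)}.$$
The exponential of $\theta$ times the running sum is therefore a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it reaches $\mathrm e^a$ with probability at most $\mathrm e^{-a}$. The argument applies from any history, because later coins are independent of it. ∎

### A.2 Proof of Lemma 5

We have
$$n_H^2\le2\sum_{i\in H}X_i\sum_{i'\in H,\ i'\ge i}X_{i'},$$
where tasks are ordered as presented. Conditioning each term on the history at $i$ gives $\mathbb E[n_H^2]\le2h\,\mathbb E[n_H]\le2h^2$.

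For the second bound, condition on the history just after the $M$-th selection from $H$. This gives
$$\mathbb E[(n_H-M)^+]\le h\Pr[n_H\ge M]\le(h/M)\,\mathbb E[n_H].\qquad∎$$
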